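# Which Decision Rules Are XEUs? – A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier and Pomeret-Coquot [2024] extended Generalized Expected Utility to non-decomposable capacities, under the name XEU, and gave a sufficient condition for a decision rule to be representable in this form. This paper gives a necessary and sufficient one, for finite state spaces and arbitrary utility and plausibility domains. It rests on a description of all the mass functions of a capacity in an arbitrary commutative monoid. The condition is explicit when the monoid must handle every capacity, which is automatic for rules defined on all the capacities over some set of at least three states. On at most three states, XEU captures exactly the rules that ignore the names of the states and the menu of acts. This bound is sharp: on four states, the concave integral and maxmin expected utility over the core have no XEU-representation, whatever the operators.

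## 1 INTRODUCTION

Decision theory has produced many alternatives to the expected utility of Savage [1954], and it is natural to ask whether one algebraic expression covers them all. Building on the plausibility measures of Friedman and Halpern [1995], Chu and Halpern [2003, 2004] proposed Generalized Expected Utility (GEU). They also determined its exact scope: the rules that are uniform and respect utility. The Choquet integral is not among them.

Fargier and Pomeret-Coquot [2024] went further by summing over events, weighted by an algebraic mass function. Their expression, XEU, captures the Choquet and Sugeno integrals, and their main theorem states that a condition called restricted uniformity is sufficient for an XEU-representation. This condition is not necessary, so the scope of XEU remained undetermined. The difficulty is that masses may be taken in any commutative monoid, where they need not be unique and can carry more information than the capacity seems to provide.

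The present paper determines this scope. We show that the masses of different events can always be chosen independently of each other. In a monoid that handles every capacity, the choices available for an event depend only on three explicit quantities, which we call its signature. This yields an explicit characterization for such monoids (Theorem 4) and a characterization with no restriction on the monoid or on the domain of the rule (Theorem 5). Two consequences follow: a complete description of XEU on at most three states (Theorem 6), and classical rules that escape it on four (Theorem 7).

Section 2 recalls the framework. Section 3 studies mass functions and states the representation theorems. Section 4 applies them to particular rules. Proofs are gathered in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

### 2.1 DECISION RULES AND ALGEBRAIC MASS FUNCTIONS

We follow the definitions of Fargier and Pomeret-Coquot [2024]. We fix a utility domain $U$, which is a set with a reflexive relation, and a plausibility domain $W$, which is a partially ordered set with least element $\bot$ and greatest element $\top\neq\bot$. State spaces are finite. A *capacity* is a monotone map $\mu:2^\Omega\to W$ with $\mu(\emptyset)=\bot$ and $\mu(\Omega)=\top$.

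**Definition 1** (Decision problem and rule). *A decision problem $\mathcal D$ consists of a state space $\Omega$, a finite set of outcomes $\mathbb X$, a non-empty set of acts $\chi:\Omega\to\mathbb X$ (the menu), a utility function $u:\mathbb X\to U$ and a capacity $\mu$. A decision rule $\mathbf v$ provides, for each $\mathcal D$ in a set $\mathrm{Dom}(\mathbf v)$, a reflexive relation $\succeq_{\mathcal D}$ on the acts of $\mathcal D$.*

We write $a_\chi=u\circ\chi$, and $a_\chi(B)$ denotes the multiset $\{\!\{a_\chi(\omega):\omega\in B\}\!\}$. We often identify an act with its vector of utilities.

**Definition 2** (Mass function). *A mass monoid is a commutative monoid $(W^*,\boxplus)$ with $W\subseteq W^*$. A map $m:2^\Omega\to W^*$ is a mass function of $\mu$ iff $\mu(A)=\boxplus_{B\subseteq A}\,m(B)$ for all $A\subseteq\Omega$. The monoid handles $\mu$ iff $\mu$ has a mass function, and it is total iff it handles every capacity.*

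The element $\bot$ need not be neutral. Groups are total and give unique mass functions, by Möbius inversion. The monoid $([0,1],\max)$ is total for $W=[0,1]$, without uniqueness.

### 2.2 XEU AND RESTRICTED UNIFORMITY

**Definition 3** (XEU). *An extended expectation domain $E$ consists of:*

- *a mass monoid $(W^*,\boxplus)$;*
- *a set $U^*\supseteq U$ and a map $\mathbf f$ from multisets over $U^*$ to $U^*$, with $\mathbf f(\{\!\{x\}\!\})=x$;*
- *a set $V^*$ with a reflexive relation $\succeq$ and an associative, commutative operator $\oplus$;*
- *an operator $\otimes:W^*\times U^*\to V^*$.*

*The values of an act $\chi$ of $\mathcal D$ form the set*
$$\mathrm{Val}^E_{\mathcal D}(\chi)=\Big\{\bigoplus_{B\subseteq\Omega}m(B)\otimes\mathbf f(a_\chi(B))\ :\ m\text{ is a mass function of }\mu\Big\},$$
*and $\mathrm{XEU}^E_{\mathcal D}(\chi)$ is the least element of this set, when there is exactly one.*

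The minimum is the convention of Fargier and Pomeret-Coquot [2024, footnote 5]. Their definition also puts relations on $U^*$ and $W^*$. These play no role here, and in our constructions they extend those of $U$ and $W$ by equality.

**Definition 4** (XEU-representation). *$E$ is an XEU-representation of $\mathbf v$ iff, for all $\mathcal D\in\mathrm{Dom}(\mathbf v)$ and all acts $\chi,\chi'$ of $\mathcal D$, both XEUs are defined and*
$$\chi\succeq_{\mathcal D}\chi'\iff \mathrm{XEU}^E_{\mathcal D}(\chi)\succeq\mathrm{XEU}^E_{\mathcal D}(\chi').$$
*It is unambiguous iff all these acts have a single value. A rule is problem-wise representable iff its restriction to each single problem has an XEU-representation.*

All our conditions have the same form. Given an equivalence $\approx$ between acts, each considered with its problem, we say that $\mathbf v$ *respects* $\approx$ iff
$$\chi_1\approx\chi_1'\ \text{ and }\ \chi_2\approx\chi_2'\quad\text{imply}\quad\big(\chi_1\succeq_{\mathcal D}\chi_2\iff\chi_1'\succeq_{\mathcal D'}\chi_2'\big)\tag{1}$$
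for all $\mathcal D,\mathcal D'\in\mathrm{Dom}(\mathbf v)$, all acts $\chi_1,\chi_2$ of $\mathcal D$ and all acts $\chi_1',\chi_2'$ of $\mathcal D'$.

The capacity *induced* by $\chi$ maps each $X\subseteq U$ to $\mu(a_\chi^{-1}(X))$. *Restricted uniformity* is condition (1), required only for $\mathcal D=\mathcal D'$, where $\approx$ is equality of induced capacities.

**Theorem 1** (Fargier and Pomeret-Coquot [2024, Theorem 4]). *A rule that satisfies restricted uniformity is problem-wise representable.*

The original statement does not say "problem-wise". However, its proof builds the relation on $V^*$ from one fixed problem, as the notion of representation of Chu and Halpern [2004] permits. The qualification is needed.

**Example 1.** *Under total ignorance ($\mu(A)=\bot$ for $A\ne\Omega$), rank acts by their worst utility if the menu has two acts, and by their best utility otherwise. The induced capacity determines the set of utilities reached, so restricted uniformity holds. Adding a third act reverses the ranking of $(0,2)$ and $(1,1)$, whereas an XEU does not depend on the menu.*

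Our characterizations concern a single $E$ for the whole rule. Applied to one problem at a time, they also cover the problem-wise notion.

## 3 CHARACTERIZING THE RULES THAT ARE XEUs

### 3.1 THE STRUCTURE OF ALGEBRAIC MASS FUNCTIONS

Without cancellation, one might expect the mass chosen for an event to constrain the masses of larger events. It never does.

**Theorem 2.** *Let $(W^*,\boxplus)$ be a commutative monoid, and let $\mu:2^\Omega\to W^*$ have at least one mass function $m$. Then $s_\mu(B)=\boxplus_{C\subsetneq B}\,m(C)$ does not depend on $m$. Define the admissible masses of $B$ by*
$$S_\mu(B)=\{y\in W^*: s_\mu(B)\boxplus y=\mu(B)\}.$$
*The mass functions of $\mu$ are exactly the maps that select an element of $S_\mu(B)$ for each $B$. Moreover, $S_\mu(B)$ depends only on the restriction of $\mu$ to $2^B$, up to a renaming of the states.*

For $\max$ on a chain, this is the known description of the ordinal Möbius transforms as an interval [Grabisch, 2004].

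We now identify what admissible masses can depend on. Let $G$ be the free abelian group with basis $[w]$, $w\in W\setminus\{\bot\}$, and let $[\bot]=0$. Identifying $w$ with $[w]$ makes $G$ a mass monoid.

**Definition 5** (Signature). *The formal Möbius transform of $\mu$ is*
$$\hat m_\mu(B)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,[\mu(C)]\in G.$$
*Let $\partial\mu(B)$ be the set of maximal elements of $\{\mu(C):C\subsetneq B\}$. The signature of $B$ is*
$$\sigma_\mu(B)=\big(\mu(B),\ \partial\mu(B),\ \hat m_\mu(B)\big).$$

For $W=[0,1]$, the first two components determine the qualitative Möbius transform. The third determines the classical one, through $[w]\mapsto w$.

**Definition 6** (Richness). *A set of capacities is rich iff:*

- *(R1) for each $w\ne\bot$, one of them satisfies $\mu(\{\omega\})=\mu(\{\omega'\})=\mu(\{\omega,\omega'\})=w$ for two distinct states;*
- *(R2) whenever $v\preceq w$, one of them satisfies $\mu(A)=v$ and $\mu(A')=w$ for some events $A\subseteq A'$.*

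The set of all capacities on a fixed space of at least three states is rich: give singletons the value $v$ and the other non-empty proper events the value $w$, with $v=w$ for (R1). When $W$ is a chain, the possibility measures on such a space already form a rich set.

**Theorem 3.** *Let $(W^*,\boxplus)$ handle every member of a rich set of capacities.*

*(a) There is a map $\theta:G\to W^*$ such that, for every capacity $\mu$, setting $m(\emptyset)=\bot$ and $m(B)=\theta(\hat m_\mu(B))$ for $B\neq\emptyset$ defines a mass function of $\mu$. In particular, the monoid is total.*

*(b) For any capacities $\mu,\mu'$, if $\sigma_\mu(B)=\sigma_{\mu'}(B')$ then $S_\mu(B)=S_{\mu'}(B')$.*

Hence no total monoid can extract more from an event than its signature.

### 3.2 THE REPRESENTATION THEOREM

**Definition 7** (Profile). *Let $\ell$ assign a label $\ell_\mu(B)$ to each event of each capacity under consideration. The $\ell$-profile of an act is the multiset*
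$$\{\!\{(\ell_\mu(B),\,a_\chi(B)):B\subseteq\Omega\}\!\}.$$
*A rule is $\ell$-uniform iff it respects equality of $\ell$-profiles. We say Möbius-uniform for $\ell=\hat m$, and signature-uniform for $\ell=\sigma$.*

**Theorem 4.** *Let $\mathbf v$ be a decision rule.*

*(a) It has an XEU-representation with a total mass monoid iff it is signature-uniform.*

*(b) It has an unambiguous XEU-representation with a total mass monoid iff it is Möbius-uniform. The group $G$ can then be used.*

*(c) If the capacities of $\mathrm{Dom}(\mathbf v)$ form a rich set, (a) and (b) remain true without the words "with a total mass monoid".*

In each of (a) and (b), one set of operators serves for all rules, and only the relation on $V^*$ varies. By (b), total monoids without inverses represent nothing more than groups do, as long as the value does not depend on the mass function. The minimum of Definition 3, on the other hand, adds expressive power.

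**Example 2.** *Let $W=[0,1]$ and $\Omega=\{1,2,3,4\}$, and write $13$ for $\{1,3\}$. Let $\mu$ be the least capacity with $\mu(14)=1$ and $\mu(13)=\mu(24)=1/2$. Define $\mu'$ likewise, with $23$ in place of $24$. With $h=[1/2]$, the non-zero formal masses are:*

| | $13$ | $14$ | $23$ | $24$ | $123$ | $124$ | $134$ |
|---|---|---|---|---|---|---|---|
| $\hat m_\mu$ | $h$ | $[1]$ | $0$ | $h$ | $0$ | $-h$ | $-h$ |
| $\hat m_{\mu'}$ | $h$ | $[1]$ | $h$ | $0$ | $-h$ | $0$ | $-h$ |

*An act with equal utilities in states 3 and 4 has the same Möbius profile under both capacities. Yet only $\mu'$ has an event of capacity $1/2$ and formal mass $-h$.*

*For all capacities on $\Omega$, rank acts by their worst utility if such an event exists, and by their best utility otherwise. This rule is signature-uniform. It ranks $(0,2,1,1)$ and $(1,1,1,1)$ in opposite ways under $\mu$ and $\mu'$, so it is not Möbius-uniform. It therefore has an XEU-representation, but no unambiguous one.*

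### 3.3 RULES WITH AN ARBITRARY DOMAIN

When the domain is not rich, a representation may use a monoid that handles only the set $\mathcal C$ of capacities occurring in $\mathrm{Dom}(\mathbf v)$. One monoid accounts for all such choices.

**Definition 8** (Type). *Let $(M_{\mathcal C},+)$ be the commutative monoid generated by the elements of $W$ and by symbols $x_{\mu,B}$, for $\mu\in\mathcal C$ and $B$ an event of $\mu$, subject to the relations $\sum_{B\subseteq A}x_{\mu,B}=\mu(A)$. Write $(\mu,B)\sqsubseteq(\mu',B')$ iff*
$$x_{\mu,B}+\sum_{C\subsetneq B'}x_{\mu',C}=\mu'(B')\quad\text{in }M_{\mathcal C}.$$
*Two events have the same type $\tau$ iff each is related to the other by $\sqsubseteq$.*

**Proposition 1.** *$(\mu,B)\sqsubseteq(\mu',B')$ iff $S_\mu(B)\subseteq S_{\mu'}(B')$ in every mass monoid that handles all of $\mathcal C$. In particular, $\sqsubseteq$ is a preorder.*

**Theorem 5.** *A decision rule has an XEU-representation iff it is $\tau$-uniform.*

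When $\mathcal C$ is finite, types are computable, since the word problem for finitely presented commutative monoids is decidable (see [Mayr and Meyer, 1982]).

## 4 DECISION RULES INSIDE AND OUTSIDE XEU

### 4.1 REPRESENTABLE RULES

We first recover Theorem 1, with the additional guarantee that mass functions are unique.

**Proposition 2.** *The Möbius profile of an act determines its induced capacity. Hence a rule that satisfies restricted uniformity is problem-wise representable over the group $G$. If it respects equality of induced capacities across problems, a single representation over $G$ suffices.*

For $W=[0,1]$, let $m^+$ be the classical Möbius transform of $\mu$. The *pignistic lottery* of an act is the distribution of its utility under $p(\omega)=\sum_{B\ni\omega}m^+(B)/|B|$ [Smets and Kennes, 1994].

**Proposition 3.** *Any rule that compares acts through a fixed reflexive relation on their pignistic lotteries has an XEU-representation over $G$.*

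This covers quantiles, stochastic dominance and rank-dependent utility applied to the pignistic lottery. Its expectation was already represented by Fargier and Pomeret-Coquot [2024]. Each of these criteria can violate restricted uniformity: under total ignorance, $(0,0,1)$ and $(0,1,1)$ induce the same capacity, although the second is strictly better for pignistic mean and median.

Call two acts *isomorphic* iff some bijection between their state spaces preserves both the capacity and the utilities. Call a rule *invariant* iff it respects isomorphism. Such a rule ignores the names of states and outcomes, and the rest of the menu. Every XEU is invariant, and on small spaces nothing else is required.

**Theorem 6.** *A rule whose problems have at most three states has an XEU-representation iff it is invariant. The group $G$ can then be used.*

### 4.2 RULES WITH NO XEU-REPRESENTATION

Let $W=[0,1]$ and let utilities be non-negative reals. The *core* of $\mu$ is the set of probabilities $P\ge\mu$. A capacity is a *coherent lower probability* iff it is the lower envelope of its core [Walley, 1991].

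Maxmin expected utility [Gilboa and Schmeidler, 1989] over a non-empty core and the concave integral [Lehrer, 2009] are defined by
$$\mathrm{MEU}(\chi)=\min_{P\ge\mu}\mathbb E_P[a_\chi],\qquad \mathrm{CAV}(\chi)=\max\Big\{\sum_B\lambda_B\,\mu(B):\lambda\ge0,\ \sum_B\lambda_B\mathbf 1_B=a_\chi\Big\}.$$
Both are invariant. For convex capacities both equal the Choquet integral [Schmeidler, 1986, Lehrer, 2009], which is an XEU. Beyond convexity, the situation changes.

**Theorem 7.** *(a) There is a problem with four states, whose capacity has a non-empty core, on which neither CAV nor MEU has an XEU-representation.*

*(b) There is a problem with five states, whose capacity is a coherent lower probability, on which MEU has no XEU-representation.*

Here the mass monoid is arbitrary and may be tailored to the problem. The result also survives if the minimum in Definition 3 is replaced by any other function of the set of values. Part (a) shows that the bound of Theorem 6 is sharp.

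Chu and Halpern [2004] do represent maxmin expected utility as a GEU, but their input is a vector-valued measure that lists all the priors. Theorem 7 concerns representations that take the real-valued capacity as given, as Definition 4 requires.

## 5 CONCLUSION

We have replaced the sufficient condition of Fargier and Pomeret-Coquot by a necessary and sufficient one. With total monoids, what XEU can see of an act is exactly its signature profile, or its Möbius profile if the value must not depend on the mass function. In all cases XEU records each event separately, and it can lose the way events overlap. This is why it misses the concave integral and maxmin expected utility.

Two questions remain. For domains that are not rich, such as belief functions, Theorem 5 is exact but we have no closed formula for the types. Our results also concern the ranking of acts, and a characterization of the rules whose scores can be reproduced exactly would be a natural next step.

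## A PROOFS FOR SECTION 3 (CHARACTERIZING THE RULES THAT ARE XEUs)

We write $+$ for $\boxplus$ and $0$ for its neutral element. No cancellation is assumed.

**Proof of Theorem 2.** For a mass function $m$, let $s_m(B)=\sum_{C\subsetneq B}m(C)$.

*Changing one mass.* Suppose $s_m(B)+y=\mu(B)$, and let $m'$ be obtained from $m$ by setting $m'(B)=y$. Let $\mathcal F$ be a family of events closed under taking subsets. Then $m$ and $m'$ have the same sum over $\mathcal F$. This is clear if $B\notin\mathcal F$. Otherwise $2^B\subseteq\mathcal F$, and both sums equal
$$\mu(B)+\sum_{C\in\mathcal F\setminus 2^B}m(C).$$
Taking $\mathcal F=2^A$ and $\mathcal F=2^A\setminus\{A\}$ for each $A$ shows that $m'$ is a mass function and that $s_{m'}=s_m$.

*Independence.* Let $n$ be another mass function. List the events by non-decreasing size, and replace $m(B)$ by $n(B)$ in this order. When $B$ is reached, the current function agrees with $n$ on all proper subsets of $B$. The replacement is therefore a change of the above kind. It follows that $s_n=s_m$.

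*Description.* Every mass function thus selects admissible masses. Conversely, any selection is reached from $m$ by changing one mass at a time, and these changes leave $s_m$ unchanged.

Finally, let a bijection $\psi:B\to B'$ satisfy $\mu'(\psi(C))=\mu(C)$ for all $C\subseteq B$, and let $m'$ be a mass function of $\mu'$. Then $C\mapsto m(C)$ and $C\mapsto m'(\psi(C))$ are two mass functions of the restriction of $\mu$ to $2^B$. By independence, $s_\mu(B)=s_{\mu'}(B')$, so $S_\mu(B)=S_{\mu'}(B')$. ∎

**Proof of Theorem 3.** The argument is modeled on the decomposition of regular commutative semigroups into groups indexed by idempotents [Clifford, 1941].

For $w\neq\bot$, take $\mu,\omega,\omega'$ as in (R1) and a mass function $m$ of $\mu$. Necessarily $m(\emptyset)=\bot$. Put
$$y_w=m(\{\omega\}),\qquad z_w=m(\{\omega,\omega'\}),\qquad e_w=y_w+z_w.$$
The equations for $\{\omega\}$, $\{\omega'\}$ and $\{\omega,\omega'\}$ give $\bot+y_w=w$ and $w+e_w=w$. These identities also hold for $w=\bot$ if we set $y_\bot=z_\bot=e_\bot=0$.

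If $v\preceq w$, (R2) gives $w=v+r$ for some $r$. Therefore
$$w+e_v=w\qquad\text{whenever }v\preceq w.\tag{2}$$

For $g=\sum_w g_w[w]\in G$, define
$$\theta(g)=\sum_{g_w>0}g_w\,y_w+\sum_{g_w<0}|g_w|\,z_w.$$
Pairing copies of $y_v$ with copies of $z_v$ yields
$$\theta(g_1)+\dots+\theta(g_k)=\theta(g_1+\dots+g_k)+\sum_v n_ve_v,\tag{3}$$
where the $n_v$ are non-negative integers and $n_v=0$ unless $[v]$ occurs in some $g_j$.

(a) Let $\mu$ be any capacity, and define $m$ as in the statement. We have $\hat m_\mu(\emptyset)=0$ and $\sum_{B\subseteq A}\hat m_\mu(B)=[\mu(A)]$. By (3),
$$\sum_{B\subseteq A}m(B)=\bot+y_{\mu(A)}+\sum_v n_ve_v=\mu(A)+\sum_vn_ve_v.$$
Each $v$ with $n_v>0$ equals $\mu(C)$ for some $C\subseteq A$, so $v\preceq\mu(A)$. By (2), the sum is $\mu(A)$.

(b) The empty event is the only one with $\partial\mu(B)=\emptyset$, and its only admissible mass is $\bot$. Let $B\ne\emptyset$ and $g=[\mu(B)]-\hat m_\mu(B)$. Computing $s_\mu(B)$ with the mass function of (a) gives
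$$s_\mu(B)=\bot+\theta(g)+\sum_vn_ve_v,$$
where each $v$ with $n_v>0$ lies below some $w\in\partial\mu(B)$.

Let $e=\sum_{w\in\partial\mu(B)}e_w$. Each $w\in\partial\mu(B)$ is a subsum of $s_\mu(B)$, namely the sum over $2^C$ for some $C\subsetneq B$. So (2) gives $s_\mu(B)+e=s_\mu(B)$.

Next, $\bot+e_w=w+z_w$, so (2) also gives $\bot+e+e_v=\bot+e$ whenever $v\preceq w\in\partial\mu(B)$. Combining these facts,
$$s_\mu(B)=s_\mu(B)+e=\bot+\theta(g)+e.$$
The right-hand side and $\mu(B)$ depend only on $\sigma_\mu(B)$. Hence so does $S_\mu(B)$. ∎

The next two lemmas give the two directions of the representation theorems.

**Lemma 1.** *Let the monoid of $E$ handle $\mu$ and $\mu'$, and let $\chi,\chi'$ be acts of problems with these capacities. Suppose that a bijection $\phi:2^\Omega\to2^{\Omega'}$ satisfies $S_\mu(B)=S_{\mu'}(\phi(B))$ and $a_\chi(B)=a_{\chi'}(\phi(B))$ for all $B$. Then $\chi$ and $\chi'$ have the same set of values.*

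*Consequently, if events with the same label $\ell$ have the same admissible masses, every rule represented by $E$ is $\ell$-uniform.*

*Proof.* By Theorem 2, $m'\mapsto m'\circ\phi$ is a bijection from the mass functions of $\mu'$ to those of $\mu$. The two corresponding sums have the same terms. For the last assertion, equality of $\ell$-profiles provides such a $\phi$, hence equal XEUs, and (1) follows. ∎

**Lemma 2.** *Let $(W^*,+)$ handle the capacities of $\mathrm{Dom}(\mathbf v)$, and let $\rho$ map $W^*$ to a partially ordered set $T$. Suppose that, for these capacities, each set $\rho(S_\mu(B))$ has a greatest element $\ell_\mu(B)$. If $\mathbf v$ is $\ell$-uniform, it has an XEU-representation with this monoid.*

*Proof.* As in [Chu and Halpern, 2004] and [Fargier and Pomeret-Coquot, 2024], we keep the sum formal and leave the comparison to the relation on $V^*$. The additional task is to make the minimum select the right mass function.

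Let $U^*$ be the set of finite multisets over $U$, with $x$ identified with $\{\!\{x\}\!\}$. Let $\mathbf f$ be multiset sum on finite arguments, and arbitrary otherwise. Let $V^*$ be the set of finite multisets over $T\times U^*$, with multiset sum as $\oplus$, and put $y\otimes X=\{\!\{(\rho(y),X)\}\!\}$. The value of $\chi$ under $m$ is then
$$P_m=\{\!\{(\rho(m(B)),a_\chi(B)):B\subseteq\Omega\}\!\}.$$

For finite multisets over $T$, write $L\le L'$ iff some bijection matches each element of $L$ with a greater or equal element of $L'$. We use the following fact: if $t_i\le t_i'\le t_{\pi(i)}$ for all $i$, where $\pi$ permutes a finite index set, then $t_i=t_i'$ for all $i$. It is proved by following the cycles of $\pi$, and it shows that $\le$ is a partial order.

Let $L(P)$ be the multiset of first coordinates of $P\in V^*$. Declare $P\succeq Q$ iff one of the following holds:

1. $P=Q$;
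2. $P$ and $Q$ are the $\ell$-profiles of acts $\chi\succeq_{\mathcal D}\chi'$ of some $\mathcal D\in\mathrm{Dom}(\mathbf v)$;
3. $L(P)<L(Q)$.

In cases 1 and 2 we have $L(P)=L(Q)$.

Let $\Pi$ be the $\ell$-profile of $\chi$. By Theorem 2, some mass function has $\rho(m(B))=\ell_\mu(B)$ for all $B$, so $\Pi$ is a value of $\chi$. Every mass function satisfies $\rho(m(B))\le\ell_\mu(B)$ for all $B$. If $P_m\ne\Pi$, one of these inequalities is strict, and the fact above gives $L(P_m)<L(\Pi)$. Then $P_m\succeq\Pi$ holds and $\Pi\succeq P_m$ fails. So $\Pi$ is the unique least value, and $\mathrm{XEU}^E_{\mathcal D}(\chi)=\Pi$.

Now let $\chi,\chi'$ be acts of $\mathcal D$, with profiles $\Pi,\Pi'$. If $\chi\succeq_{\mathcal D}\chi'$, then $\Pi\succeq\Pi'$ by case 2. Conversely, suppose $\Pi\succeq\Pi'$. Case 3 is impossible, because the acts share their capacity. In case 2, $\ell$-uniformity gives $\chi\succeq_{\mathcal D}\chi'$. In case 1, it gives the same conclusion from $\chi\succeq_{\mathcal D}\chi$. ∎

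**Proof of Theorem 4.** A total monoid handles a rich set, so Theorem 3 applies to it.

(a) Necessity follows from Theorem 3(b) and Lemma 1.

For sufficiency, let $W^*=2^W\times2^W\times G$, with union on the first two factors and addition on the third. Put ${\downarrow}w=\{v\in W:v\preceq w\}$, and embed $W$ by $w\mapsto({\downarrow}w,{\downarrow}w,[w])$. By monotonicity,
$$B\mapsto({\downarrow}\mu(B),\,{\downarrow}\mu(B),\,\hat m_\mu(B))$$
is a mass function of any capacity $\mu$, so the monoid is total. With $I_B=\bigcup_{C\subsetneq B}{\downarrow}\mu(C)$, we get
$$S_\mu(B)=\big\{(J,K,\hat m_\mu(B)):\ J\text{ and }K\text{ contain }{\downarrow}\mu(B)\setminus I_B\text{ and are contained in }{\downarrow}\mu(B)\big\}.$$

Take $T=W^*$ and let $\rho$ be the identity. Order $T$ by $(J,K,g)\le(J',K',g')$ iff $J\subseteq J'$, $K\supseteq K'$ and $g=g'$. The greatest element of $S_\mu(B)$ is
$$\ell_\mu(B)=\big({\downarrow}\mu(B),\ {\downarrow}\mu(B)\setminus I_B,\ \hat m_\mu(B)\big).$$
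The set $I_B$ is the down-set generated by $\partial\mu(B)$, and $\partial\mu(B)$ is its set of maximal elements. Hence $\ell_\mu(B)$ and $\sigma_\mu(B)$ determine each other, and Lemma 2 applies.

(b) In an unambiguous representation, the XEU can be computed with the mass function of Theorem 3(a). The term of $B$ then depends only on $(\hat m_\mu(B),a_\chi(B))$, since $B$ is empty iff $a_\chi(B)$ is. The XEU is thus a function of the Möbius profile, and the rule is Möbius-uniform.

Conversely, $G$ is total and $\hat m_\mu$ is the only mass function of $\mu$ in $G$. Apply Lemma 2 with $T=G$ ordered by equality and $\rho$ the identity.

(c) The monoid of any representation handles the capacities of $\mathrm{Dom}(\mathbf v)$. If these form a rich set, it is total by Theorem 3(a). ∎

**Proof of Proposition 1.** The assignments $w\mapsto[w]$ and $x_{\mu,B}\mapsto\hat m_\mu(B)$ respect the defining relations, so they extend to a homomorphism $M_{\mathcal C}\to G$. Distinct elements of $W$ therefore remain distinct in $M_{\mathcal C}$. Thus $M_{\mathcal C}$ is a mass monoid, in which $B\mapsto x_{\mu,B}$ is a mass function of $\mu$.

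By definition, $(\mu,B)\sqsubseteq(\mu',B')$ means that $x_{\mu,B}\in S_{\mu'}(B')$ in $M_{\mathcal C}$. Since $x_{\mu,B}\in S_\mu(B)$, the "if" direction follows.

Conversely, suppose $(\mu,B)\sqsubseteq(\mu',B')$. Let $W^*$ handle all of $\mathcal C$, and let $y\in S_\mu(B)$ in $W^*$. By Theorem 2, we can choose a mass function $m_\nu$ for each $\nu\in\mathcal C$ in such a way that $m_\mu(B)=y$. The assignments $w\mapsto w$ and $x_{\nu,C}\mapsto m_\nu(C)$ extend to a homomorphism $M_{\mathcal C}\to W^*$. Applying it to the equation of Definition 8 gives $y+s_{\mu'}(B')=\mu'(B')$, that is, $y\in S_{\mu'}(B')$. ∎

**Proof of Theorem 5.** By Proposition 1, events of the same type have the same admissible masses in any representation. Necessity then follows from Lemma 1.

For sufficiency, take $W^*=M_{\mathcal C}$. Let $T$ be the set of types, partially ordered by $\sqsubseteq$, with a new least element $*$. Put $\rho(x_{\mu,B})=\tau_\mu(B)$, and $\rho(y)=*$ if $y$ equals no $x_{\mu,B}$. This is well defined: if $x_{\mu,B}=x_{\mu',B'}$ in $M_{\mathcal C}$, the two events are related by $\sqsubseteq$ in both directions.

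The set $S_\mu(B)$ contains $x_{\mu,B}$, and it contains $x_{\mu',B'}$ only if $(\mu',B')\sqsubseteq(\mu,B)$. So $\tau_\mu(B)$ is the greatest element of $\rho(S_\mu(B))$, and Lemma 2 applies. ∎

## B PROOFS FOR SECTION 4 (DECISION RULES INSIDE AND OUTSIDE XEU)

**Proof of Proposition 2.** For $X\subseteq U$, the element $[\mu(a_\chi^{-1}(X))]$ is the sum of $\hat m_\mu(B)$ over the events $B$ such that all elements of $a_\chi(B)$ lie in $X$. This sum can be read from the Möbius profile, and $w\mapsto[w]$ is injective. Apply Theorem 4(b), either to each single problem or to the whole rule. ∎

**Proof of Proposition 3.** The pignistic probability of a utility $x$ is $\sum_{B\neq\emptyset}m^+(B)\,k_B/|B|$, where $k_B$ is the multiplicity of $x$ in $a_\chi(B)$. The homomorphism $[w]\mapsto w$ sends $\hat m_\mu(B)$ to $m^+(B)$. The lottery is thus a function of the Möbius profile, and Theorem 4(b) applies. ∎

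**Proof of Theorem 6.** Isomorphic acts have the same set of values, so invariance is necessary. By Theorem 4(b), it remains to show that two acts on at most three states with the same Möbius profile are isomorphic.

Write $a_i$ for the utility in state $i$, $w_i=\mu(\{i\})$ and $t_i=\mu(\Omega\setminus\{i\})$. Primes refer to the second act. The entries of the profile with a single utility give the multiset $\{\!\{(w_i,a_i)\}\!\}$. This determines the number of states and settles the case of at most two.

With three states, we also obtain $\Sigma=\sum_i[w_i]$ and $a_\chi(\Omega)$. The entry of $\Omega\setminus\{i\}$ has formal mass $[t_i]+[w_i]-\Sigma$, and its utilities are those of $a_\chi(\Omega)$ with one copy of $a_i$ removed. The element $[t_i]+[w_i]$ determines the unordered pair $\{\!\{w_i,t_i\}\!\}$. We can therefore name the states so that, for each $i$, we have $a_i'=a_i$ and $(w_i',t_i')$ equals $(w_i,t_i)$ or $(t_i,w_i)$.

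Let $R$ be the set of states with $(w_i',t_i')\ne(w_i,t_i)$. For $i\in R$ we have $w_i'=t_i\neq w_i$. The multisets $\{\!\{(w_i,a_i)\}\!\}$ and $\{\!\{(w_i',a_i)\}\!\}$ are equal. So some permutation $\pi$ of $R$ satisfies $t_i=w_{\pi(i)}$ and $a_i=a_{\pi(i)}$ for $i\in R$, and it has no fixed point. There are three cases.

- If $R$ is empty, the acts are isomorphic.
- If $R=\{i,j\}$, then $(w_i',t_i',a_i')=(w_j,t_j,a_j)$, and symmetrically. Exchanging $i$ and $j$ gives an isomorphism.
- If $\pi$ is a 3-cycle, monotonicity gives $w_{\pi(i)}=t_i\succeq w_{\pi^2(i)}$ for every $i$. All the $w_i$ are then equal, so $t_i=w_i$, a contradiction. ∎

**Proof of Theorem 7.** (a) On $\Omega=\{1,2,3,4\}$, let
$$\mu(B)=\begin{cases}1&\text{if }B\supseteq 234,\\ 1/2&\text{if }B\not\supseteq234,\text{ and }B\supseteq13\text{ or }B\supseteq24,\\ 0&\text{otherwise.}\end{cases}$$
Consider the acts $a=(1,1,2,1)$ and $a'=(1,1,1,2)$.

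The probability $P=(0,\frac12,\frac12,0)$ belongs to the core, and gives these acts the expectations $3/2$ and $1$. The definitions give $\mathrm{CAV}\le\mathrm{MEU}\le\mathbb E_P$. The decompositions $a=\mathbf 1_{234}+\mathbf 1_{13}$ and $a'=\mathbf 1_\Omega+\mathbf 1_{4}$ attain these upper bounds. Both rules therefore value $a$ at $3/2$ and $a'$ at $1$.

Let $g$ be the permutation $(1\,2)(3\,4)$, so that $a'\circ g=a$. Define $\phi(B)=B$ if $B\supseteq34$, and $\phi(B)=g(B)$ otherwise. Since $g$ preserves the event $34$, the map $\phi$ is a bijection. It satisfies $a(B)=a'(\phi(B))$ for every $B$.

If $B\not\supseteq34$, no subset of $B$ or of $g(B)$ contains $234$. As $g$ exchanges $13$ and $24$, it carries the restriction of $\mu$ to $2^B$ onto its restriction to $2^{g(B)}$. By Theorem 2, $S_\mu(B)=S_\mu(\phi(B))$ for all $B$, in every monoid that handles $\mu$.

By Lemma 1, the two acts have the same set of values, hence the same XEU. Reflexivity on $V^*$ would then force $a'\succeq_{\mathcal D}a$, which is false for both rules.

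(b) On $\Omega'=\{1,\dots,5\}$, let $\nu(\Omega')=1$ and $\nu(B)=\frac23\mu(B\setminus\{5\})$ for $B\ne\Omega'$.

To check coherence, we write $\frac23\mu$ as a minimum of additive measures, as in [Kalai and Zemel, 1982]. Each measure $q$ below has total mass at most $1$ and satisfies $q(13)\ge\frac13$, $q(24)\ge\frac13$ and $q(234)\ge\frac23$. Hence $q\ge\frac23\mu$.

| $q$ | events on which $q=\frac23\mu$ |
|---|---|
| $\frac13(0,1,1,0)$ | $14,\ 124,\ 134,\ 1234$ |
| $\frac13(0,0,1,1)$ | $12,\ 123$ |
| $\frac13(1,2,0,0)$ | $34$ |
| $\frac13(1,0,0,2)$ | $23$ |

Every subset of $\Omega$ is contained in a listed event with the same value of $\mu$. So for each $B\neq\Omega'$, some $q$ satisfies $q(B\setminus\{5\})=\nu(B)$. Adding the missing mass $1-q(\Omega)$ to a state outside $B$ gives a probability in the core of $\nu$ that equals $\nu$ on $B$. Thus $\nu$ is coherent.

Consider $b=(1,1,2,1,0)$ and $b'=(1,1,1,2,0)$. We have
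$$\mathrm{MEU}(b)\ge\nu(234)+\nu(13)=1.$$
The core contains $(0,\frac13,\frac13,0,\frac13)$, so $\mathrm{MEU}(b')\le 2/3$.

Extend $g$ by fixing state 5, and define $\phi$ as before. An event that does not contain $34$ differs from $\Omega'$, and so do its subsets. The argument of (a) therefore applies unchanged. It gives $b$ and $b'$ the same XEU, although MEU strictly prefers $b$. ∎
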